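# Ocular dominance stripes as exact ground states of continuum Mexican hat spin models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spin models with short-range excitation and longer-range inhibition are a standard explanation of ocular dominance stripes. We determine the statistically homogeneous ground states of the planar continuum model for the wavelet interaction, the difference of Gaussians, and all Gaussian mixtures whose excitatory components are narrower than their inhibitory ones. For equal eyes at zero temperature, the ground states are uniform if the first radial moment of the interaction is nonnegative, and are straight stripes of a unique width otherwise. For the wavelet and the difference of Gaussians in the striped regime, exactly straight stripes persist under small isotropic changes of the interaction. For these two interactions they also persist under a small imbalance of the eyes together with a small mean-field temperature.

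---

In the striate cortex of the macaque, the inputs from the two eyes segregate into alternating ocular dominance (OD) bands, and closing one eye early in life narrows its bands [1,2]. Since the work of Swindale [3], the pattern has been attributed to lateral interactions of the Mexican hat type, both in Hebbian models [4] and in spin models [5,6]. Cho and Kim [7] described the OD map by the Hamiltonian

$$H=-\sum_{i,j}J(\vec r_i-\vec r_j)S_iS_j,\qquad S_i=\pm1,\tag{1}$$

with $J$ proportional to a wavelet or to a difference of Gaussians,

$$J_{WL}=\Big(1-k\frac{r^2}{\sigma^2}\Big)e^{-r^2/2\sigma^2},\qquad J_{DOG}=e^{-r^2/2\sigma_1^2}-ke^{-r^2/2\sigma_2^2}.\tag{2}$$

Here $k>0$ and $\sigma_1<\sigma_2$. For $k>1/4$ the Fourier transform of $J_{WL}$ peaks on the circle of radius $q^*=\sigma^{-1}\sqrt{4-1/k}$, from which they inferred bands of wavelength $2\pi/q^*$.

A peak on a circle does not select a pattern. A two-valued map cannot have its whole spectrum there, and stripes, patches and labyrinths distribute the remainder differently. The closest rigorous results concern energies whose attractive part is a nearest-neighbor coupling or a perimeter. Giuliani and Seiringer [8] and Daneri and Runa [9] obtained stripes near the ferromagnetic threshold for rapidly decaying power-law repulsion. Reggiani [10,11] recently proved that lamellae minimize the sharp-interface Ohta–Kawasaki and Yukawa energies on compatible domains, including slightly unequal compositions for the former. These proofs use the local attraction to control short distances. A Mexican hat energy has no such term and is finite on arbitrarily rough patterns.

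In this paper, we solve the continuum ground state problem for equal eyes, for both interactions (2) at all parameter values and for a much larger class. For the interactions (2) we then treat weakly unequal eyes and steep graded responses. As in Ref. [10], and in the spirit of linear programming bounds [12], we compare $J$ with a kernel whose range is one stripe width, and split the excess energy into a spectral and a geometric part. For a single Gaussian, this kernel corresponds to the band-limited minorant of Ref. [13]. Two new ingredients replace the perimeter. One is an exact average of triangle inequalities, which were used in Ref. [14] to obtain approximate monotonicity of Gaussian energies. The other is a zero-counting argument for the heat equation, which gives the required signs for all parameters at once.

A *pattern* is a measurable function $s:\mathbb R^2\to[-1,1]$. A *state* is a random pattern with a translation-invariant law, for example a randomly shifted periodic pattern. We write $\langle f\rangle$ for the expected mean of a stationary field over a unit square. The spectral measure $\mu$ of a state is defined by $\langle s\,s(\cdot+x)\rangle=\int e^{iq\cdot x}d\mu$. For radial integrable $J$ with Fourier transform $\tilde J$, the energy per area is

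$$e(s)=-\langle s\,J*s\rangle=-\int\tilde J(|q|)\,d\mu .\tag{3}$$

A *ground state* minimizes $e$ among all states.

*Stripes of width $h$* are the patterns $S_h(\mathbf n\cdot x+c)$, where $|\mathbf n|=1$ and $S_h(t)=\operatorname{sgn}\cos(\pi t/h)$. Their energy is

$$\mathcal E(h)=-\frac8{\pi^2}\sum_n\frac{\tilde J(q_n)}{n^2},\qquad q_n=\frac{n\pi}h .\tag{4}$$

Sums over $n$ always run over positive odd integers.

We call $J$ a *Gaussian hat* if

$$\tilde J(q)=\int e^{-\tau q^2}d\nu(\tau),\qquad \nu=\nu_+-\nu_-,\tag{5}$$

where $\nu_+$ and $\nu_-$ are finite nonzero positive measures on $(0,\tau_0]$ and $(\tau_0,\infty)$, respectively, for some $\tau_0$. The class contains $J_{DOG}$ and $(1-kr)e^{-r}$. For $k<1$ it also contains $e^{-r/\sigma_1}-ke^{-r/\sigma_2}$ and $K_0(r/\sigma_1)-kK_0(r/\sigma_2)$. Put $\gamma=\int|x|J(x)\,d^2x\in[-\infty,\infty)$.

**Theorem 1.** *Let $J$ be $J_{WL}$ or a Gaussian hat. If $\gamma\ge0$, a state is a ground state if and only if almost surely $s\equiv1$ or $s\equiv-1$. If $\gamma<0$, then $\mathcal E$ has exactly one critical point $h_*$, and a state is a ground state if and only if it consists almost surely of stripes of width $h_*$.*

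Thus stripes occur for $J_{DOG}$ exactly when $k>(\sigma_1/\sigma_2)^3$, and for $J_{WL}$ exactly when $k>1/3$. For $1/4<k\le1/3$ the wavelet has a uniform ground state despite its spectral peak. For $k>1/3$ the width solves

$$\frac{\sum_nq_n^2e^{-\sigma^2q_n^2/2}}{\sum_ne^{-\sigma^2q_n^2/2}}=q^{*2},\tag{6}$$

so the period always exceeds $2\pi/q^*$.

The exact Gaussian form is not essential. Let $j(x)=\int J(x,y)\,dy$, whose one-dimensional transform is $\tilde J$, and set $\|j\|=\sup_x(1+|x|)^4(|j|+|j'|+|j''|)$.

**Theorem 2.** *Let $J_0$ be one of the interactions (2), with $\gamma<0$. For every radial integrable $J$ with $\|j-j_0\|$ sufficiently small, the ground states are exactly the states consisting of stripes of one particular width.*

This includes smooth interactions of finite range. An imbalance $b$ of the eyes and a temperature $T\ge0$ enter through the mean-field free energy

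$$F(u)=e(u)+\langle V(u)\rangle,\qquad V(u)=-bu+T\sum_\pm\frac{1\pm u}2\ln\frac{1\pm u}2 .\tag{7}$$

**Theorem 3.** *Let $J$ be one of the interactions (2), with $\gamma<0$. If $|b|+T$ is sufficiently small, there is a nonconstant even periodic profile $U$ such that a state minimizes $F$ if and only if it has almost surely the form $U(\mathbf n\cdot x+c)$. As $|b|+T\to0$, the period tends to $2h_*$ and $U\to S_{h_*}$ in $L^1_{\rm loc}$.*

We use three standard facts. Patterns form a compact metrizable space in the weak-* topology. On this space, $\iint K(x,y)s(x)s(y)$ is continuous for every integrable $K$. Finally, weak-* convergence to a $\pm1$-valued pattern implies convergence in $L^1_{\rm loc}$.

We begin with a sum rule. Assume $\|j\|<\infty$, fix $h>0$, and define

$$\ell(x)=\mathbf 1_{|x|\le h}\sum_{m\in\mathbb Z}(-1)^m(m+1)\,j(|x|+mh),\qquad \rho(x)=4\sum_{m\ge1}(-1)^mm\,j(|x|+mh).\tag{8}$$

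Comparing coefficients, separately for $0\le x\le h$ and $x\ge h$, gives $4(\ell-j)=2\rho+\rho(\cdot+h)+\rho(\cdot-h)$. Hence

$$\tilde\ell(q)-\tilde J(q)=\cos^2(qh/2)\,\tilde\rho(q).\tag{9}$$

On $[0,h]$ put
$$v=-\ell',\qquad Y(r)=\int_0^rx^2v(x)\,dx,\qquad \omega(r)=4r^{-2}Y(r)-rv(r).$$
Since $j$ is even,

$$\ell(h)=0,\qquad v(0)=-v(h)=-\tfrac12\rho'(0+).\tag{10}$$

Integration by parts and a change of variable give

$$\begin{aligned}(1+q^2)\tilde\rho(q)&=-2\rho'(0+)+2\int_0^\infty(\rho-\rho'')\cos qx\,dx,\\ \omega(r)/r&=4\int_0^1t^2v(rt)\,dt-v(r).\end{aligned}\tag{11}$$

We call $(J,h)$ *matched* if $\mathcal E'(h)=0$ and both expressions (11) have positive lower bounds, for $q\in\mathbb R$ and $0<r\le h$.

To measure departures from stripes, fix a smooth radial $\eta\ge0$ supported in $|x|<1/4$, with $\eta(0)>0$. Define $\tilde\varphi_h(q)=\cos(|q|h/2)\tilde\eta(hq)$. By finite propagation speed for the wave equation, $\varphi_h$ is smooth and supported in $|x|<3h/4$.

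The function $t(s_1,s_2,s_3)=1-s_1s_2-s_2s_3+s_1s_3$ is nonnegative on $[-1,1]^3$, as one checks at the vertices. For a pattern $s$, set

$$D_h(s)=\int\frac{dy}{(1+|y|)^5}\Big[(\varphi_h*s)(y)^2+\int\big(\tfrac h2-|z|\big)_+^2\,t\big(s(y-z),s(y),s(y+z)\big)dz\Big].\tag{12}$$

**Lemma 1.** *If $(J,h)$ is matched, there is $c>0$ such that $e(s)-\mathcal E(h)\ge c\,\mathbb E D_h(s)$ for every state.*

*Proof.* Let $d(r)$ be the average of $1-\langle s\,s(\cdot+x)\rangle$ over $|x|=r$. Averaging $t\ge0$ over collinear triples gives

$$\Delta(a,a'):=d(a)+d(a')-d(a+a')\ge0 .\tag{13}$$

Put $\bar d(r)=\int_0^{\pi/2}d(r\sin\alpha)\sin\alpha\,d\alpha$. This is the mean over a sphere of radius $r$ in $\mathbb R^3$ when the pattern is extended constantly in the third direction. Thus $1-\bar d(r)=\int\frac{\sin|q|r}{|q|r}d\mu$. Since $\tilde\ell(q)=2\int_0^hv(x)q^{-1}\sin qx\,dx$, Eq. (9) yields, for any $h$,

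$$e(s)=-\tilde\ell(0)+\int\cos^2(|q|h/2)\,\tilde\rho\,d\mu+2\int_0^hx\,v\,\bar d\,dx.\tag{14}$$

For stripes of width $h'\ge h$ we have $\bar d(x)=x/h'$ on $[0,h]$. The middle term is then $O((h'-h)^2)$, because $\tilde\rho=O(q^{-2})$. Also $\mathcal E$ is differentiable, being the integral of $-j$ against a dilated triangle wave. Therefore
$$\mathcal E'(h)=-2Y(h)/h^2,$$
and $Y(h)=0$ for a matched pair.

Since $\omega/r^3=-(Y/r^4)'$, Fubini's theorem now gives, for bounded $f$,

$$\int_0^hx\,v\,f\,dx=\int_0^h\omega\,\mathcal Lf\,dr,\qquad \mathcal Lf(r):=\frac4{r^3}\int_0^rx^2f\,dx-f(r).\tag{15}$$

Projecting a ball onto its equatorial disc shows that
$$r^{-3}\int_0^rx^2\bar d\,dx=\int_0^{\pi/2}d(r\sin\alpha)\sin\alpha\cos^2\alpha\,d\alpha .$$
Hence $\mathcal L\bar d(r)=\int_0^{\pi/2}d(r\sin\alpha)\sin3\alpha\,d\alpha$. Split this integral at $\pi/6$ and $\pi/3$, and use $\sin\alpha+\sin(\frac\pi3-\alpha)=\sin(\frac\pi3+\alpha)$. We obtain

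$$\mathcal L\bar d(r)=\int_0^{\pi/6}\Delta\big(r\sin\alpha,\;r\sin(\tfrac\pi3-\alpha)\big)\sin3\alpha\,d\alpha\ \ge0 .\tag{16}$$

For stripes of width $h$, $d$ is linear on $[0,h]$, so (16) vanishes there. Thus $\mathcal E(h)=-\tilde\ell(0)$, and

$$e(s)-\mathcal E(h)=\int\cos^2(|q|h/2)\,\tilde\rho\,d\mu+2\int_0^h\omega\,\mathcal L\bar d\,dr .\tag{17}$$

The first term is at least $c\langle(\varphi_h*s)^2\rangle$. In the second, take the arguments $a,a'$ of $\Delta$ as variables. They satisfy
$$da\,da'=\tfrac{\sqrt3}2r\,dr\,d\alpha,\qquad r^2=\tfrac43(a^2+aa'+a'^2),\qquad \sin3\alpha=\frac{4aa'(a+a')}{r^3}.$$
Since $\Delta$ is symmetric, the second term is at least $c\iint_{(0,h/2)^2}aa'\Delta\,da\,da'$. Finally,
$$\Delta(a,a)\le\Delta(a,a)+\Delta(2a,a')=\Delta(a,a+a')+\Delta(a,a').$$
Multiply by $aa'$ and integrate over $a+a'<h/2$. This bounds $\int_0^{h/2}a(h/2-a)^2\Delta(a,a)\,da$, which is a constant multiple of the expectation of the second part of (12). ∎

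**Lemma 2.** *If $D_h(s)=0$, then $s$ is a pattern of stripes of width $h$.*

*Proof.* Letting $z\to0$ in (12) gives $|s|=1$ almost everywhere. Moreover, for almost all $y$ and $|z|<h/2$, if $s(y-z)=s(y+z)$ then $s(y)$ has the same value.

Fix an open disc of diameter $h$, and let $E_\pm$ be the sets of density points of $\{s=\pm1\}$ in it. Let $x,x'\in E_+$, possibly equal. For every $y$ near $(x+x')/2$, the vectors $z$ with $y\pm z\in E_+$ form a set of positive measure. Hence $s=1$ almost everywhere near $(x+x')/2$. So $E_+$ is open and midpoint convex, and therefore convex. The same holds for $E_-$. These disjoint sets fill the disc up to a null set, so $s$ is constant in the disc or changes sign across one chord.

Moving the disc shows that the borders are complete lines at mutual distance at least $h$. They are therefore parallel, say $s=\Sigma(x_1)$. With $\eta_1$ the projection of $\eta$ onto a line,
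$$0=\varphi_h*s=\tfrac12\int\eta_1(y)\big[\Sigma(x_1-\tfrac h2+hy)+\Sigma(x_1+\tfrac h2+hy)\big]dy .$$
Suppose $\Sigma$ is constant on an interval longer than $h$, centered at $x_1$. For $|y|<1/4$ at least one of the two arguments lies in that interval, and for small $y$ both do. The integral is then nonzero. Hence every layer has width exactly $h$. ∎

We now produce matched pairs. Put $C_s(\tau)=\int e^{-\tau|q|^2}d\mu$, and let $C_h(\tau)$ be its value for stripes of width $h$. Poisson summation and Gauss's product formula give

$$N_h(\tau):=\partial_hC_h=\frac{16\tau}{h^3}\sum_ne^{-\tau q_n^2}=\frac4{h^2}\sqrt{\frac\tau\pi}\;Z(\tau/h^2),\tag{18}$$

$$Z(t)=\sum_{m\in\mathbb Z}(-1)^me^{-m^2/4t}=\prod_{m\ge1}\tanh\frac m{8t}.$$

In particular $Z'<0$, and $Z\to1$, $Z'\to0$ as $t\to0$.

**Lemma 3.** *Let $h,\tau>0$ and $\lambda=\partial_\tau\ln N_h(\tau)$. If $\tilde J(q)=(\lambda+q^2)e^{-\tau q^2}$, then $(J,h)$ is matched.*

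*Proof.* We have $\mathcal E'(h)=\partial_\tau N_h-\lambda N_h=0$. By scaling, take $h=1$ and write $N=N_1$.

(i) We first show that $(\ln Z)''<0$. For $t\le1/8$, the logarithmic derivative of the $m$-th factor is $-4x^2/(m\sinh x)$ with $x=m/4t\ge2$. It has negative $t$-derivative, since $x\coth x>2$.

For $t\ge1/8$, put $y=\pi^2t>1$. Equation (18) gives $t^2(\ln Z)''=\operatorname{Var}(yn^2)-\frac12$, with weights proportional to $e^{-yn^2}$. With $x_n=y(n^2-1)$, this variance is at most
$$\sum_{n\ge3}x_n^2e^{-x_n}\le64e^{-8}+576e^{-24}+\dots<0.03 .$$

(ii) Let $G_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$, and define
$$p(t)=8\sum_{m\ge1}(-1)^mm\,G_t'(m)=-N(t)\frac{Z'(t)}{Z(t)}>0 .$$
By (i), $p'/p>N'/N$. The Laplace transform of $G_t'(m)$ is $-\frac12e^{-m\sqrt z}$, so that of $p$ is
$$\cosh^{-2}(\sqrt z/2)=\prod_n\big(1+z/\pi^2n^2\big)^{-2}.$$
Thus $p$ is the density of a convergent sum of independent exponential variables. It is log-concave, since convolution and weak limits preserve log-concavity. For $t\le\tau$ we get $p'(t)/p(t)\ge p'(\tau)/p(\tau)>\lambda$, that is,

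$$\beta(t):=p'(t)-\lambda p(t)>0\qquad(0<t\le\tau).\tag{19}$$

(iii) Keep $\lambda$ fixed, and form $\rho_t$ and $v_t$ from $j_t=(\lambda-\partial_t)G_t$, so that $j_\tau=j$. The function $\rho_t$ solves the heat equation for $x>0$, has $\rho_t'(0+)=-\beta(t)/2$, and tends to zero in $L^1$ as $t\to0$. Hence $\partial_t\tilde\rho_t=\beta-q^2\tilde\rho_t$, and
$$\tilde\rho_\tau(q)=\int_0^\tau e^{-(\tau-t)q^2}\beta(t)\,dt\ge\frac c{1+q^2}.$$

(iv) We claim that for every $a\ge0$, the function $v_\tau(x)-ax$ has exactly one zero in $[0,1]$. Consider first small $t$. Writing
$$f(x)=-j_t'(x)=\frac{xG_t(x)}{8t^3}\,(6t+4\lambda t^2-x^2),$$
we have $v_t(x)=f(x)-2f(1+x)+f(2-x)+\cdots$. The omitted arguments are at least 2.

On $(0,3\sqrt t]$ the function $f(x)/x$ is strictly decreasing. There $v_t-f$ and its derivative are asymptotic to $-2f(1+x)>0$ and $-2f'(1+x)<0$, respectively. So $v_t(x)/x$ is strictly decreasing there too. On $[3\sqrt t,1]$, both $f(x)$ and $f(2-x)$ are negative and the other terms sum to $o(|f(x)|)$, so $v_t<0$. The claim therefore holds with small $t$ in place of $\tau$.

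Sturm's theorem [15] states that if a smooth solution of the heat equation on a compact interval never vanishes at the endpoints, then its number of zeros is nonincreasing in time. By (10) and (19), the solution $v_t(x)-ax$ has endpoint values $\beta/4>0$ and $-\beta/4-a<0$ for all $t\le\tau$. The claim follows.

(v) By (iv), $v=v_\tau$ is positive on an interval $[0,x_1)$ and negative on $(x_1,1]$, and $v(x)/x$ is strictly decreasing on $(0,x_1]$. For $r\le x_1$ this gives
$$4Y(r)=4\int_0^rx^3\,\frac{v(x)}x\,dx>r^3v(r).$$
For $r>x_1$ we have $Y(r)=-\int_r^1x^2v\,dx\ge0>v(r)$. Thus $\omega>0$ on $(0,1]$. Finally, $\omega(r)/r\to v(0)/3>0$ as $r\to0$. ∎

The interaction in Lemma 3 has energy $(\partial_\tau-\lambda)C_s$. The three lemmas therefore give a monotonicity formula, valid for every state and all $h,\tau>0$:

$$\Phi'(\tau)\ge0,\qquad \Phi(\tau):=\frac{C_s(\tau)-C_h(\tau)}{N_h(\tau)} .\tag{20}$$

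Equality at a single $\tau$ forces the state to consist of stripes of width $h$.

*Proof of Theorem 1.* For a Gaussian hat,
$$\gamma=\sqrt\pi\int\sqrt\tau\,d\nu,\qquad \mathcal E'(h)=-\int N_h\,d\nu,\qquad e(s)-\mathcal E(h)=-\int\Phi N_h\,d\nu .$$
If either $\mathcal E'(h)=0$ or $\Phi(\tau_0)=0$, then (20) gives

$$e(s)-\mathcal E(h)=-\int[\Phi(\tau)-\Phi(\tau_0)]\,N_h\,d\nu\ge0,\tag{21}$$

with equality only for stripes of width $h$.

Suppose $\gamma<0$. The ratio $N_h(\tau)/N_h(\tau_0)$ is at least $\tau/\tau_0$ for $\tau\le\tau_0$, and at most $(\tau/\tau_0)e^{-\pi^2(\tau-\tau_0)/h^2}$ for $\tau>\tau_0$. Hence $\mathcal E'(h)<0$ for small $h$. As $h\to\infty$, monotone convergence gives $h^2\mathcal E'(h)\to-4\gamma/\pi>0$. So a critical point exists. By (21) it gives all the ground states, and it is therefore unique.

Suppose $\gamma\ge0$. Since $Z$ is strictly decreasing,
$$\int\sqrt\tau\,Z(\tau/h^2)\,d\nu>Z(\tau_0/h^2)\int\sqrt\tau\,d\nu\ge0 .$$
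So $\mathcal E$ decreases strictly from $0$ to the energy $-\tilde J(0)$ of the patterns $\pm1$. Any state not concentrated on these two patterns has $C_s(\tau_0)<1$. If $C_s(\tau_0)=0$, its energy is $0>-\tilde J(0)$. Otherwise $C_s(\tau_0)=C_h(\tau_0)$ for some $h$, and (21) gives $e(s)\ge\mathcal E(h)>-\tilde J(0)$.

For the wavelet, up to a positive factor, $\tilde J=(\lambda+q^2)e^{-\tau q^2}$ with $\tau=\sigma^2/2$ and $\sigma^2\lambda=1/k-2$. Here $\gamma$ has the sign of $1-3k$, and $\mathcal E'=N_h(\partial_\tau\ln N_h-\lambda)$. By (18), the range of $h\mapsto\sigma^2\partial_\tau\ln N_h$ is $(-\infty,1)$. For $k>1/3$ there is thus a critical point, given by (6), and Lemmas 1–3 apply. For $k\le1/3$, $\mathcal E$ is strictly decreasing. The preceding argument then applies, since $C_s(\tau)=C_h(\tau)$ implies $e(s)-\mathcal E(h)=N_h\Phi'(\tau)\ge0$. ∎

*Proof of Theorem 2.* The pair $(J_0,h_*)$ is matched. For the wavelet this is Lemma 3. For $J_{DOG}$, put $\tau_i=\sigma_i^2/2$ and $N=N_{h_*}$. The condition $\mathcal E'(h_*)=0$ says that $\tilde J_0$ is a positive multiple of
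$$\frac{e^{-\tau_1q^2}}{N(\tau_1)}-\frac{e^{-\tau_2q^2}}{N(\tau_2)}=\int_{\tau_1}^{\tau_2}\Big(\frac{N'}N+q^2\Big)e^{-\tau q^2}\frac{d\tau}N .$$
The expressions (11) are linear in $j$, so Lemma 3 again applies.

For $J_0$, the derivative $\mathcal E'=-2Y(h)/h^2$ changes sign at $h_*$. Every nearby $J$ therefore has a critical width $h$ near $h_*$. The expressions (11) are continuous in $(j,h)$ at $(j_0,h_*)$, uniformly in $q$ and $r/h$. So $(J,h)$ is matched, and Lemmas 1 and 2 finish the proof. ∎

Unequal eyes create even harmonics, on which the spectral term of (17) does not vanish. We therefore associate a nearly balanced pattern to each minimizer, and show that the resulting energy error is a small fraction of (17). An absorption argument of this kind, including a cancellation of curvature terms, is used for the Ohta–Kawasaki energy in Ref. [11]. Ours works with a local phase, a device familiar from pattern theory [16].

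*Proof of Theorem 3.* Take $h_*=1$. Below, $o(1)$ tends to zero with $|b|+T$, uniformly in the pattern. The constants $c,C$ depend on none of these. Norms of periodic profiles are taken over one period.

(i) *The profile.* Minimizing states exist by compactness and the convexity of $V$. Let $u$ be one, and put $w=J*u$. Moving $u$ a small step toward the pointwise minimizer of $a\mapsto V(a)-2wa$ shows that, almost everywhere,

$$u=\tanh\frac{2w+b}T .\tag{22}$$

For $T=0$ this means $u=\operatorname{sgn}(2w+b)$ wherever $2w+b\ne0$.

Let $U$ minimize $F$ among even one-dimensional profiles of period $2h$, with $h$ ranging over $[2/3,3/2]$. Then $U$ and $W=j*U$ also satisfy (22). Since $\sup|V|=o(1)$, Theorem 1 and compactness give $h=1+o(1)$. After a translation by $h$ if necessary, they also give $\|U-S\|_2=o(1)$, where $S=S_h$. Consequently $W-j*S$ tends to zero with all derivatives.

We need the sign of $j*S_1$, which equals $\ell*S_1$ by (9). Inside a positive stripe, at distance $t\le1/2$ from the border, its value is
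$$2\int_0^t\ell-2\int_{1-t}^1\ell=2\int_0^1xvf\,dx,\qquad f(x)=1-\Big(1-\frac tx\Big)_+-\Big(1-\frac{1-t}x\Big)_+ .$$
Now $\mathcal L1=\frac13$, and $\mathcal L(1-t/x)_+=\frac13(1-y)_+(1-2y-2y^2)$ with $y=t/r$. The last expression is nonpositive for $y\ge1/2$, and at most $(1-y)_+/3$ for all $y$. Hence $\mathcal Lf\ge t/3$, and (15) shows that the value is at least $ct$.

Thus $|W'|\ge c$ near the points $t_m=(m+\frac12)h$. Outside any fixed neighborhood of them, $SW$ has a positive lower bound once $|b|+T$ is small. By (22), $U$ has uniformly bounded variation per period, and Lipschitz constant $o(1)$ outside any such neighborhood. For $|a|<1/2$, the set $\{U>a\}$ consists of intervals of length $h+o(1)$ centered on $2h\mathbb Z$.

(ii) *Distance from stripes.* With $\phi$ ranging over the functions $\mathbf n\cdot y+c$, define
$$\delta(x)=\min_\phi\int\frac{|u(y)-U(\phi(y))|}{(1+|y-x|)^5}\,dy,\qquad \delta_0(x)=\min_\phi\|u-U(\phi)\|_{L^1(B(x,4))}.$$
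Then $\delta_0\le C\delta$ and $\delta(y)\le(1+|x-y|)^5\delta(x)$. We must prove that $Q:=\langle\delta^2\rangle$ vanishes.

By the description of the level sets in (i), $\|U(\phi)-U(\phi')\|_{L^1(B(x,3))}$ bounds a constant times $|\phi(x)-\phi'(x)|+|\mathbf n-\mathbf n'|$, up to the symmetries $\phi'\mapsto\pm\phi'+2hm$. Since $U$ has bounded variation,
$$\|U(\phi)-U(\phi')\|_{L^1(B(y,4))}\le C(1+|x-y|)\,\|U(\phi)-U(\phi')\|_{L^1(B(x,3))}.$$
Join $0$ to $y\in\mathbb Z^2$ by unit steps, and apply this to consecutive minimizers for $\delta_0$. If $\phi$ is the minimizer at $0$, the root mean square of $\|u-U(\phi)\|_{L^1(B(y,4))}$ is at most $C(1+|y|)^2\langle\delta_0^2\rangle^{1/2}$. Summing with the weights $(1+|y|)^{-5}$ gives

$$Q\le C\langle\delta_0^2\rangle.\tag{23}$$

(iii) *The local phase.* Obtain $\psi$ from $u$ by a smooth radial Fourier multiplier that equals 1 near $|q|=\pi$ and is supported in $\pi/2<|q|<3\pi/2$. If $u=U(\phi)$, then $\psi=a\cos(\pi\phi/h)$ with $a=4/\pi+o(1)$, and
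$$\nabla\psi\otimes\nabla\psi-\psi\operatorname{Hess}\psi=(a\pi/h)^2\,\mathbf n\otimes\mathbf n .$$
Wherever $\delta$ is small, let $\pm\mathbf m$ be the leading unit eigenvector of the matrix on the left, and set
$$\theta_0=\frac h\pi\arg\Big(\psi-\frac{ih}\pi\,\mathbf m\cdot\nabla\psi\Big),\qquad \theta=\theta_0+\zeta(\theta_0)\big[W^{-1}(w)-\theta_0\big].$$
Here $\zeta$ is a smooth even periodic cutoff, equal to 1 near the $t_m$ and supported well inside the intervals where $|W'|\ge c$. We use the branch of $W^{-1}$ near $\theta_0$.

The phase $\theta$ is defined up to $\theta\mapsto\pm\theta+2hm$, so even $2h$-periodic functions of it are unambiguous. It is a uniformly smooth function of $w$, $\psi$ and the first two derivatives of $\psi$, and it equals $\phi$ when $u=U(\phi)$. Let $\phi_x$ attain $\delta(x)$. For each $R$ and all sufficiently small $\delta(x)$, a branch of $\theta$ therefore satisfies

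$$\|\theta-\phi_x\|_{C^2(B(x,R))}\le C_R\,\delta(x).\tag{24}$$

If $\zeta(\theta_0)=1$, then $w=W(\theta)$. Otherwise $w$ and $W(\theta)$ have the same sign and are bounded away from zero. By (22), almost everywhere in both cases,

$$|w-W(\theta)|\le C\delta,\qquad |u-U(\theta)|\le o(1)\,\delta .\tag{25}$$

For $T=0$ the second difference vanishes.

Fix a small $\delta_*$, and let $\chi$ be the indicator of $\{\delta<\delta_*/64\}$ mollified over a unit disc. Then $\chi$ is supported in $\{\delta<\delta_*\}$, and $\delta\ge c$ wherever $\chi$ is not locally equal to 1. By (24), an even periodic $P$ satisfies $\int|P(\theta)|\le C\|P\|_1$ on every unit disc meeting $\{\delta<\delta_*\}$. Since $\delta$ varies by a bounded factor on such a disc,

$$\big\langle\mathbf 1_{\delta<\delta_*}|P(\theta)|\,\delta^2\big\rangle\le C\|P\|_1Q.\tag{26}$$

Define two new states,
$$\hat u=(1-\chi)u+\chi U(\theta),\qquad s=(1-\chi)u+\chi S(\theta).$$
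For $T=0$ we have $\hat u=u$. For $T>0$ we have $V'(u)=2w$ and $V'(U)=2W$, so convexity and (25) give $V(\hat u)-V(u)-2w(\hat u-u)\le o(1)\delta^2$. Expanding the quadratic part of $F$ gives, in both cases,

$$F(\hat u)\le F(u)+o(1)Q.\tag{27}$$

(iv) *Coercivity.* Let $J^h$ have transform $\tilde J(hq)$, and let $e^h$ be its energy. By the proof of Theorem 2 and scaling, $(J^h,h)$ is matched, with uniform constants. We claim that

$$e^h(s)-e^h(S)\ge cQ.\tag{28}$$

By Lemma 1 and (23), it suffices to prove the following. For each $\kappa>0$ there is $C_\kappa$ such that, for small $|b|+T$, every pattern $u$ obeying (22) satisfies

$$\delta_0(0)^2\le\kappa\,\delta(0)^2+C_\kappa D_h(s).\tag{29}$$

Suppose not, and write $\delta=\delta(0)$. There is then a sequence with $|b|+T\to0$, $\delta_0(0)^2>\kappa\delta^2$ and $D_h(s)/\delta^2\to0$. Since $\delta$ is bounded, every weak-* limit of $s$ has $D_1=0$. By Lemma 2, a subsequence of $s$ converges to stripes in $L^1_{\rm loc}$. By (iii), $u-s\to0$ in $L^1_{\rm loc}$. Hence $\delta\to0$.

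Rotate so that $\phi_0=y_1+c$, with $c$ convergent. On each fixed ball we eventually have $s=S(\theta)$. By (24), a subsequence of $(\theta-\phi_0)/\delta$ converges locally uniformly to a continuous function $\xi$. Let $\xi_m(y_2)$ be its restriction to the $m$-th limiting border.

In the second part of (12), substitute $y_1=t_m-c+\delta a$ and $z_1=\delta a'$. The three spins tend to the signs of
$$a-a'+\xi_m(y_2-z_2),\qquad a+\xi_m(y_2),\qquad a+a'+\xi_m(y_2+z_2).$$
Suppose a second difference of $\xi_m$ with $|z_2|<1/2$ is nonzero. Then the middle sign differs from the other two on an open set of $(a,a',y_2,z_2)$, which gives $D_h(s)\ge c\delta^2$. This is excluded, so each $\xi_m$ is affine.

Next, $[S(\theta)-S(\phi_0)]/\delta$ converges as a distribution to the measure with density $-2(-1)^m\xi_m$ on the $m$-th border. Since $\varphi_h*S(\phi_0)=0$, the first part of (12) forces the convolution of this measure with $\varphi_1$ to vanish. Midway between borders $m$ and $m+1$, that convolution equals $\pm\eta_1(0)(\xi_m-\xi_{m+1})$, because $\varphi_1$ is radial and the densities are affine. So all $\xi_m$ equal one function $a_0+a_1y_2$.

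Put $\phi'=y_1\cos(\delta a_1)+y_2\sin(\delta a_1)+c+\delta a_0$. Then $(\theta-\phi')/\delta$ has a locally uniform limit that vanishes on all borders. Use the bounded variation of $U$ near the borders, and its Lipschitz constant $o(1)$ away from them. This gives $\|U(\theta)-U(\phi')\|_{L^1(B(0,4))}=o(\delta)$. By (25), $\delta_0(0)=o(\delta)$, a contradiction. This proves (29), and hence (28).

(v) *Comparison of energies.* Let $\Gamma$ be the positively oriented contour at distance 1 from $[0,\infty)$. For the interactions (2), $\tilde J(q)=K(q^2)$ with $K$ entire and exponentially decaying within $\Gamma$. Thus
$$K(-\nabla^2)=\frac1{2\pi i}\int_\Gamma K(z)(z+\nabla^2)^{-1}dz .$$
Put $\|K\|_\Gamma=\int_\Gamma(1+|z|)^3|K|\,|dz|$. The function representing $J^h-J$ has norm $o(1)$.

For $i=1,2$, consider fields $f_i=\chi P_i(\theta)+c_i(1-\chi)u$ with $P_i$ even and periodic, and put $M_i=\|P_i\|_2+|c_i|$. Let $R_i$ be the periodic solution of $zR_i+R_i''=P_i$. It is even, and $\|R_i\|_{H^2}\le C(1+|z|)M_i$. Set
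$$g_i=\chi R_i(\theta),\qquad r_i=f_i-(z+\nabla^2)g_i .$$
By the chain rule and (24),
$$|r_i|\le C\delta\Big[|c_i|+\mathbf 1_{\delta<\delta_*}\big(|R_i|+|R_i'|+|R_i''|\big)(\theta)\Big].$$
So (26) gives $\langle|r_i|^2\rangle\le C(1+|z|)^2M_i^2Q$. We also have the exact identity
$$\langle f_1(z+\nabla^2)^{-1}f_2\rangle=\langle f_1g_2+f_2g_1-zg_1g_2+\nabla g_1\cdot\nabla g_2\rangle+\langle r_1(z+\nabla^2)^{-1}r_2\rangle .$$
The resolvent has norm at most 1. Where $\chi$ is locally 1, the first integrand on the right equals
$$(P_1R_2+P_2R_1-zR_1R_2)(\theta)+(R_1'R_2')(\theta)\,|\nabla\theta|^2 .$$
On the rest of the support of $\chi$ we use $1\le C\delta^2$ and (26). Integrating over $\Gamma$ gives

$$\langle f_1K(-\nabla^2)f_2\rangle=\big\langle\chi\,[A(\theta)+B(\theta)|\nabla\theta|^2]\big\rangle+O\big(\|K\|_\Gamma M_1M_2Q\big).\tag{30}$$

The even periodic functions $A,B$ depend only on $K,P_1,P_2$, and have $L^1$ norms at most $C\|K\|_\Gamma M_1M_2$.

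Now write
$$F(\hat u)-e^h(s)=-\langle(\hat u-s)\,J*(\hat u+s)\rangle+\langle s\,(J^h-J)*s\rangle+\langle V(\hat u)\rangle .$$
Each term has a small factor, namely $\|U-S\|_2$, the norm of $J^h-J$, and $\sup|V|$. Hence, with new functions $A,B$ satisfying $\|A\|_1+\|B\|_1=o(1)$,

$$F(\hat u)-e^h(s)=\big\langle\chi\,[A(\theta)+B(\theta)|\nabla\theta|^2]\big\rangle+o(1)Q.\tag{31}$$

To identify $A-B$, repeat the calculation with $\chi\equiv1$ and a one-dimensional phase defined by $\theta(0)=0$ and $dx_1/d\theta=1+\varepsilon f(\theta)$. Here $f$ is any smooth even periodic function. The residuals $r_i$ are now $O(\varepsilon)$, so the errors are $O(\varepsilon^2)$. In particular $F(U(\theta))$ and $e^h(S(\theta))$ are differentiable at $\varepsilon=0$, where both are minimal. Their difference, up to $O(\varepsilon^2)$, is
$$\frac{\int\big[A\,(1+\varepsilon f)+B/(1+\varepsilon f)\big]d\theta}{\int(1+\varepsilon f)\,d\theta}.$$
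Its value at $\varepsilon=0$ is $\Lambda:=F(U)-e^h(S)=o(1)$, and its derivative there vanishes for every $f$. Therefore $A-B\equiv\Lambda$ and $\int B=0$. It follows that
$$A+B|\nabla\theta|^2=\Lambda+2B|\nabla\theta|+B\,(|\nabla\theta|-1)^2 .$$
In (31), the first term contributes $\Lambda+o(1)Q$, and the last contributes $o(1)Q$ by (26).

For the middle term, write $B=M''$ with $M$ even and periodic and $\|M\|_{C^1}=o(1)$. With $\mathbf n=\nabla\theta/|\nabla\theta|$, the vector field
$$\mathbf X=M'(\theta)\,\mathbf n-M(\theta)\big[\mathbf n\operatorname{div}\mathbf n-(\mathbf n\cdot\nabla)\mathbf n\big]$$
does not depend on the branch of $\theta$. If $\mathbf n=(\cos\alpha,\sin\alpha)$ locally, the bracket equals $(\partial_2\alpha,-\partial_1\alpha)$, which has no divergence. Hence
$$\operatorname{div}\mathbf X=B|\nabla\theta|+M'(\theta)(1-|\nabla\theta|)\operatorname{div}\mathbf n=B|\nabla\theta|+o(1)\delta^2 .$$
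Stationarity gives $\langle\operatorname{div}(\chi\mathbf X)\rangle=0$, while $|\nabla\chi\cdot\mathbf X|\le o(1)\delta^2$. So the middle term also contributes $o(1)Q$.

We have shown that $F(\hat u)-F(U)=e^h(s)-e^h(S)+o(1)Q$. With (27) and (28), this gives
$$0\ge F(u)-F(U)\ge(c-o(1))\,Q .$$
For small $|b|+T$ it follows that $Q=0$, so $u=U(\phi)$ almost surely. Conversely, every state of this form has the minimal free energy $F(U)$. ∎

Theorem 1 also describes the lattice model (1) when the interaction range contains many sites and the cortex contains many stripes.

**Corollary.** *Let $J$ be one of the interactions (2), with $\gamma<0$. Take ground states of (1) on $a\mathbb Z^2\cap[0,L]^2$, with free, fixed or periodic boundary conditions, and extend them constantly over lattice cells. Fix $R$. As $a\to0$ and $L\to\infty$, the $L^1(B(x,R))$ distance to the nearest stripes of width $h_*$, averaged over $x\in[0,L]^2$, tends to zero.*

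*Proof.* Extend the pattern by zero and shift it by a uniformly chosen point of the square. Every subsequential limit law is a state. Its energy is the limit of $a^4H/L^2$, since the discretization and boundary errors are $O(a+1/L)$. Comparison with discretized stripes shows that this energy is at most $\mathcal E(h_*)$. By Theorem 1, the limit consists of stripes of width $h_*$. The distance in question is the minimum of $\int_{B(0,R)}(1-sS)$ over such stripes $S$. These form a compact family in $L^1(B(0,R))$, so the distance is weak-* continuous, and its mean tends to zero. ∎

For the interactions treated here, the Mexican hat thus determines the shape of the optimal OD map as well as its scale. Curved bands, patches and labyrinths cannot occupy a positive fraction of a ground state, although the stripe direction may vary over long distances. The smallness conditions in Theorems 2 and 3 are not explicit, and patches are expected when one eye dominates strongly. The results concern minimizers, so they do not exclude metastable labyrinths in the relaxation dynamics. They also leave open the coupling of OD and orientation columns in the anisotropic Heisenberg model of Ref. [7].

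---

[1] D. H. Hubel, T. N. Wiesel, and S. LeVay, Phil. Trans. R. Soc. Lond. B **278**, 377 (1977).

[2] S. LeVay, M. Connolly, J. Houde, and D. C. Van Essen, J. Neurosci. **5**, 486 (1985).

[3] N. V. Swindale, Proc. R. Soc. Lond. B **208**, 243 (1980).

[4] K. D. Miller, J. B. Keller, and M. P. Stryker, Science **245**, 605 (1989).

[5] S. Tanaka, Neural Networks **3**, 625 (1990).

[6] J. D. Cowan and A. E. Friedman, in *Advances in Neural Information Processing Systems 3* (1990), p. 26.

[7] M. W. Cho and S. Kim, Phys. Rev. Lett. **92**, 018101 (2004); arXiv:physics/0306047.

[8] A. Giuliani and R. Seiringer, Commun. Math. Phys. **347**, 983 (2016).

[9] S. Daneri and E. Runa, arXiv:2406.13773 (2024).

[10] D. Reggiani, arXiv:2610.08485 (2026).

[11] D. Reggiani, arXiv:2612.39434 (2026).

[12] H. Cohn and N. Elkies, Ann. of Math. **157**, 689 (2003).

[13] E. Carneiro, F. Littmann, and J. D. Vaaler, Trans. Amer. Math. Soc. **365**, 3493 (2013).

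[14] S. Esedoḡlu and F. Otto, Commun. Pure Appl. Math. **68**, 808 (2015).

[15] S. Angenent, J. Reine Angew. Math. **390**, 79 (1988).

[16] M. C. Cross and A. C. Newell, Physica D **10**, 299 (1984).
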